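# Kernel classification with smooth densities: for which margin exponents is the second-order rate exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The naive kernel classification rule is studied under the weak margin condition with exponent $0<\alpha\le1$. The feature density is bounded from above and below on a cube in $\mathbb R^d$, and the decision boundary stays away from the faces. For twice differentiable class densities, Döring, Györfi and Walk bounded the approximation error by a multiple of $h^{2(1+\alpha)}$. We determine the set of those $\alpha$ for which no amount of additional smoothness improves this worst-case exponent, or the resulting rate $n^{-2(1+\alpha)/(d+4)}$. For $d=1$ it is $\{1/2,1\}$. For $d=2$ it consists of $1/2$ and the numbers $1/2+1/m$, $m\geq2$. For $d=3$ it is an explicit countable set, whose largest element below $1$ is $41/42$. For $d\ge4$ it is the whole interval $[1/2,1]$. On this set the bounds are attained by polynomial regression functions. Off the set we find the best exponent under arbitrarily high smoothness, except when $d=3$ and $\alpha>1/2$.

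AMS Classification: 62H30, 62G20.

Key words and phrases: kernel rule, margin condition, approximation error, lower bound, sublevel set, log canonical threshold

## 1 Introduction

The subject of this paper is binary classification by the naive kernel rule with bandwidth $h$. Döring, Györfi and Walk [6, Lemma 3] showed that its approximation error is $O(h^{2(1+\alpha)})$ if the class densities are twice differentiable, the feature density is bounded below, and the margin exponent is $\alpha$. They asked whether this is tight, and gave examples for $\alpha=1$. The bias of the naive kernel is of order $h^2$ even for very smooth densities, so one might expect the bound to be final for every $\alpha$. We show that the answer depends on the dimension and on the arithmetic of $\alpha$.

Let $(X,Y)$ take values in $\mathbb R^d\times\{0,1\}$, write $\mu$ for the distribution of $X$, and put
$$D(x)=2\,\mathbb P\{Y=1\mid X=x\}-1 .$$
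A decision function $g$ has error probability $L(g)=\mathbb P\{g(X)\ne Y\}$. The minimum $L^*$ is attained by $g^*=\mathbb I_{\{D>0\}}$, and
$$L(g)-L^*=\int_{\{g\ne g^*\}}|D|\,d\mu \tag{1}$$
(cf. Theorem 2.2 in [5]). The data are independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$.

In every dimension, $\lambda$ is the Lebesgue measure, $Q=[-1,1]^d$ and $Q_0=[-1/2,1/2]^d$. We write $\|G\|_k$ for the largest supremum norm on $Q$ of the partial derivatives of $G$ of orders $0,\dots,k$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

Section 2 shows that in the plane smoothness rounds the margin exponent up to a countable set. The rule, the class of distributions and the two main theorems are presented in Section 3. Section 4 contains the upper bounds on the approximation error and the polynomial examples. In Section 5 the estimation error is bounded from both sides and the theorems are proved. Section 6 says what remains open.

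## 2 Margin conditions

Margin conditions go back to Mammen and Tsybakov [13]. We use the version of Kohler and Krzyżak [10].

– *The weak margin condition.* For all $0<t\le1$,
$$\mathbb E\{\mathbb I_{\{|D(X)|\le t\}}|D(X)|\}\le Kt^{1+\alpha}. \tag{2}$$

If $\alpha>1$, a Lipschitz function $D$ cannot change sign in a cube on which the density of $X$ is bounded below (cf. Audibert and Tsybakov [1]). We therefore take $0<\alpha\le1$.

For densities bounded from above and below, (2) is a statement on volumes of sublevel sets. The basic tool for these is van der Corput's inequality (cf. [3]): if $j\ge1$ and $\phi$ is $C^j$ with $|\phi^{(j)}|\ge\eta$ on an interval, then in this interval
$$\lambda\{|\phi|\le s\}\le C_j(s/\eta)^{1/j}. \tag{3}$$

**Lemma 1.** *Let $0<\theta<1/2$, and assume that $\lambda\{y\in\Omega:|G(y)|\le s\}\le\Lambda s^\theta$ for all $s>0$. Then*
$$\lambda\{(z,y)\in\mathbb R\times\Omega:|z^2+G(y)|\le s\}\le C_\theta\Lambda s^{1/2+\theta}.$$

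*Proof.* The section at $y$ has length at most $C\sqrt s$ if $|G(y)|\le2s$. It has length at most $C2^{-i/2}\sqrt s$ if $2^is<|G(y)|\le2^{i+1}s$ with $i\ge1$. So the volume is at most $C\sqrt s\sum_{i\ge0}2^{-i/2}\Lambda(2^{i+1}s)^\theta$. ∎

Introduce the sets
$$T_0=\emptyset,\qquad T_1=\{1/m:m=1,2,\dots\},\qquad T_d=(0,1]\quad(d\ge3),$$
and let $T_2$ consist of the numbers $1/\rho\in(0,1]$ such that
$$\rho=\frac{pq+aq+bp}{p+q}>\max\{a,b\}\quad\text{for some integers }p,q\ge1,\ a,b\ge0. \tag{4}$$
These numbers are familiar as log canonical thresholds of plane curves (Kuwata [12], Kollár [11], and Collins [4] for the real case). The following properties are known. We check them for completeness.

**Lemma 2.** *The set $T_2$ contains $T_1$ and is closed in $(0,1]$. Its elements above $1/2$ are the numbers $1/2+1/m$, $m\ge2$. Its largest element below $1/2$ is $10/21$.*

*Proof.* The choice $a=b=0$, $p=q=2m$ gives $\rho=m$. If $\rho$ is bounded along a sequence, then so are $a$, $b$ and $\min\{p,q\}\le2\rho$. By symmetry we may pass to a subsequence with fixed $a,b,p$, along which $q$ is fixed or tends to infinity. In the latter case $\rho$ tends to the integer $p+a$. Thus $T_2$ is closed.

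Let $\rho<2$, so that $a,b\le1$.

– If $a=b=0$, then $1/\rho=1/p+1/q$. This is $1/2+1/m$ with arbitrary $m\geq2$ if $\min\{p,q\}=2$, and with $m\in\{6,12,30\}$ otherwise.

– If $a=1$, $b=0$, then $q\ge2$ and $\frac1\rho-\frac12=\frac{2-(p-1)(q-2)}{2q(p+1)}$, with numerator $1$ or $2$. The case $a=0$, $b=1$ is symmetric.

– If $a=b=1$, then $\frac1\rho-\frac12=\frac{1-(p-1)(q-1)}{2(pq+p+q)}$, with numerator $1$.

Finally let $2<\rho<3$, and put $a'=2-a$, $b'=2-b$, both in $\{0,1,2\}$. Then $\rho-2=j/(p+q)$, where $j=pq-a'q-b'p\ge1$. Hence $p-a'$ and $q-b'$ are positive integers with product $j+a'b'\le j+4$. This gives $p+q\le j+9\le10j$, so $\rho\ge21/10$. Equality holds for $a=b=0$, $p=3$, $q=7$. ∎

Let $R\not\equiv0$ be a real polynomial in two variables with $R(0)=0$. Denote by $\operatorname{th}(R)$ the supremum of those $\tau$ for which $|R|^{-\tau}$ is integrable near $0$. We use two published results.

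**Fact A** (Varchenko [17]; Phong, Stein and Sturm [15]). *Let $\nabla R(0)=0$ and $\rho=1/\operatorname{th}(R)$. In suitable analytic coordinates centered at $0$, the point $(\rho,\rho)$ lies on the boundary of the Newton polygon of $R$. This polygon is the convex hull of the quadrants $(i,j)+[0,\infty)^2$, where $(i,j)$ runs through the exponents in the Taylor series.*

**Fact B** (Karpushkin [9]; see also [15], [8]). *Let $0<\tau<\operatorname{th}(R)$, and let $R_i$ be polynomials of bounded degree converging to $R$. There are a neighborhood $V$ of $0$ and a constant $C$ such that $\lambda\{x\in V:|R_i(x)|\le s\}\le Cs^\tau$ for all $s>0$ and all large $i$.*

In Fact A we have $\rho\ge1$, because $R$ vanishes to second order. Either $\rho$ is an integer, or $(\rho,\rho)$ is an inner point of an edge with endpoints $(a,b+q)$ and $(a+p,b)$, which gives (4). If $\nabla R(0)\ne0$, then $\operatorname{th}(R)=1$. In all cases
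$$\operatorname{th}(R)\in T_2 . \tag{5}$$

In statistics such thresholds are known from Watanabe's theory of singular parametric models [18]. The next proposition shows that a smooth function with a margin exponent in a gap of $T_2$ also has every larger exponent in that gap. Passing to Taylor polynomials and to generic linear combinations is customary in work on thresholds (cf. [11]). In addition, we need polynomial dependence on the constant.

**Proposition 1.** *Let $d=2$, $0<\theta<\theta'<1$ and $[\theta,\theta']\cap T_2=\emptyset$. There are integers $N,M\geq1$, depending only on $\theta$ and $\theta'$, with the following property. If $\Lambda\ge2$, $G\in C^N(Q)$, $\|G\|_N\le\Lambda$ and*
$$\lambda\{x\in Q:|G(x)|\le s\}\le\Lambda s^\theta\quad\text{for all }s>0,$$
*then*
$$\lambda\{x\in Q_0:|G(x)|\le s\}\le\Lambda^Ms^{\theta'}\quad\text{for all }s>0.$$

*Proof.* By Lemma 2 there are rational numbers $0<\sigma'<\sigma<\theta$ and $\theta'<\tau<1$ with $[\sigma',\tau]\cap T_2=\emptyset$. Fix an even $N$ with $\theta'+2/N<\tau$. For a polynomial $P$ of degree less than $N$, put
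$$Z(P,s)=\{x\in Q_0:|P(x)|+\|x\|^N\le s\}.$$

*Step 1: a semialgebraic substitute for the area.* Let $\ell(x_1)$ be the length of the section of $Z(P,s)$ at $x_1$, and put
$$v(P,s)=\sup_{0<w\le1}w\,\lambda\{x_1:\ell(x_1)\ge w\}.$$
Since $Q_0$ is a unit square, $v=v(P,s)$ satisfies
$$v\le\lambda(Z(P,s))\le\int_0^1\min\{1,v/w\}\,dw=v\,(1+\log(1/v)). \tag{6}$$
By cell decomposition, the members of a semialgebraic family of subsets of a bounded interval consist of boundedly many intervals with semialgebraic endpoints. So their length is a semialgebraic function of the parameters. Apply this twice, and then the Tarski–Seidenberg theorem (see [2, Chapter 2]). It follows that $v$ is a semialgebraic function of $s$ and the coefficients of $P$.

For $\Lambda\ge1$, let $\Pi(\Lambda)$ be the set of those $P$ whose coefficients are bounded by $\Lambda$ and for which $v(P,s)\le\Lambda s^\sigma$ for all $s>0$. It contains $P=1$. Put
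$$\Psi(\Lambda)=\sup\{s^{-\tau}v(P,s):P\in\Pi(\Lambda),\ s>0\}.$$

*Step 2: $\Psi(\Lambda)$ is finite.* Suppose that $P_i\in\Pi(\Lambda)$ and $s_i^{-\tau}v(P_i,s_i)\to\infty$. Then $s_i\to0$, and we may assume that $P_i\to P$. The sets $Z(P_i,s_i)$ are eventually nonempty and shrink to the origin, so $P(0)=0$.

For fixed $s$ and large $i$ we have $Z(P,s)\subset Z(P_i,2s)$, and hence $v(P,s)\le\Lambda(2s)^\sigma$. By (6), the function $(|P|+\|x\|^N)^{-\sigma'}$ is integrable on $Q_0$. For real $y$ and $z>0$,
$$\int_0^1|y+uz|^{-\sigma'}du\le C(|y|+z)^{-\sigma'},$$
as one sees by separating the cases $|y|\ge2z$ and $|y|<2z$. By Fubini's theorem there is a $u\in[0,1]$ such that $|R|^{-\sigma'}$ is integrable on $Q_0$, where $R=P+u\|x\|^N$. Thus $\operatorname{th}(R)\ge\sigma'$, and (5) forces $\operatorname{th}(R)>\tau$.

Apply Fact B to $R_i=P_i+u\|x\|^N$. For large $i$, the set $Z(P_i,s_i)$ is contained in $\{x\in V:|R_i(x)|\le s_i\}$. Hence $v(P_i,s_i)\le Cs_i^\tau$, a contradiction.

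The function $\Psi$ is therefore finite, nondecreasing and semialgebraic. Such a function grows at most polynomially [2, Section 2.6], so $\Psi(\Lambda)\le\Lambda^{M_0}$ for some $M_0$ and all $\Lambda\ge2$.

*Step 3: smooth functions.* For $y\in Q_0$, let $P_y$ be the Taylor polynomial of degree $N-1$ of $x\mapsto G(y+x)$ at $0$. Then
$$|G(y+x)-P_y(x)|\le C\Lambda\|x\|^N,\qquad x\in Q_0 .$$
So $|G(y+x)|\le C\Lambda s$ on $Z(P_y,s)$, and the hypothesis gives $P_y\in\Pi(C\Lambda^2)$. By Step 2, (6) and the inequality $\theta'+2/N<\tau$, there is an $M_1$ with
$$\lambda(Z(P_y,s))\le\Lambda^{M_1}s^{\theta'+2/N}\quad\text{for all }s>0 .$$
Let $s\le1$. If $\|x\|\le s^{1/N}/2$ and $|G(y+x)|\le s$, then $x\in Z(P_y,C\Lambda s)$. Cover $Q_0$ by at most $Cs^{-2/N}$ discs of radius $s^{1/N}/2$ with centers in $Q_0$, and add the bounds. For $s>1$ the assertion is trivial. ∎

## 3 Kernel classification

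Let $S_{x,h}$ be the ball with center $x$ and radius $h$. The naive kernel rule is
$$g_{n,h}(x)=\begin{cases}1&\text{if }\sum_{i=1}^n(2Y_i-1)\mathbb I_{\{X_i\in S_{x,h}\}}>0,\\0&\text{otherwise.}\end{cases}$$
With the convention $\operatorname{sign}0=-1$, put
$$\bar D_h(x)=\frac{\int_{S_{x,h}}D\,d\mu}{\mu(S_{x,h})},\qquad \bar I_h=\int_{\{\operatorname{sign}\bar D_h\ne\operatorname{sign}D\}}|D|\,d\mu .$$
We call $\bar I_h$ the approximation error. By Proposition 1 of [6], the quantity given this name there lies between $(1/2+o(1))\bar I_h$ and $\bar I_h$.

Throughout, $k$ is an integer with $k\ge4$ and $k>1/\alpha$. Let $\mathcal P(\alpha,k,K)$ be the class of distributions with the following properties.

– $X$ has a density $f$, which vanishes outside $Q$ and satisfies $1/K\le f\le K$ on $Q$.

– The function $F=fD$ belongs to $C^k(Q)$, and $\|F\|_k\le K$.

– The weak margin condition (2) holds.

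– $|D|\ge1/K$ on $Q\setminus Q_0$.

Here $F$ is the difference of the class densities weighted by their prior probabilities, denoted by $\tilde f$ in [6]. The last condition keeps the decision boundary away from the faces of $Q$, where the window is cut off and the bias can be of first order. Constants may depend on $d,\alpha,k,K$, but not on the distribution.

We study the worst cases
$$\mathcal I(h)=\sup_{\mathcal P(\alpha,k,K)}\bar I_h,\qquad \mathcal R(n)=\inf_{h>0}\ \sup_{\mathcal P(\alpha,k,K)}\big(\mathbb E\{L(g_{n,h})\}-L^*\big)$$
as $h\to0$ and $n\to\infty$. The argument of [6, Lemma 3], together with a standard bound on the estimation error, gives
$$\mathcal I(h)=O(h^{2(1+\alpha)}),\qquad\mathcal R(n)=O(n^{-2(1+\alpha)/(d+4)}). \tag{7}$$
If the gradient does not vanish on the decision boundary, then $\alpha=1$. For this case Hall and Kang [7] and Samworth [16] derived expansions with these orders for kernel and weighted nearest neighbor rules. For general $\alpha$, Okuno and Shimodaira [14] obtained the rate in (7) as an upper bound for the unweighted nearest neighbor rule, for every smoothness of order at least two.

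Put
$$A_d=\{1/2,1\}\cup\{1/2+\theta:\ \theta\in T_{d-1},\ \theta<1/2\}.$$
Thus $A_1=\{1/2,1\}$, $A_2=\{1/2\}\cup\{1/2+1/m:m\ge2\}$, and $A_d=[1/2,1]$ for $d\ge4$. The set $A_3$ is countable. By Lemma 2 its largest element below $1$ is $41/42$, and
$$A_d=T_d\cap[1/2,1]\qquad\text{for }d\ne3. \tag{8}$$

**Theorem 1.** *Let $d\ge1$ and $0<\alpha\le1$.*

*(i) If $\alpha\in A_d$, then for every $k$ and every $K\ge K_0(d,\alpha)$,*
$$\mathcal I(h)\asymp h^{2(1+\alpha)},\qquad\mathcal R(n)\asymp n^{-2(1+\alpha)/(d+4)}.$$
*The lower bounds hold already for uniform $X$ and polynomials $D$ of bounded degree.*

*(ii) If $\alpha\notin A_d$, then there are $k$ and $\varepsilon>0$, depending only on $d$ and $\alpha$, such that for every $K$,*
$$\mathcal I(h)=O(h^{2(1+\alpha)+\varepsilon}),\qquad\mathcal R(n)=O(n^{-2(1+\alpha)/(d+4)-\varepsilon}).$$

The second theorem says how far the improvement goes. Put
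$$\beta(\gamma,\theta)=\frac{\gamma(1+\theta)}{2\gamma+d(1+\theta)},$$
so that $\inf_{h>0}\big(h^\gamma+(nh^d)^{-(1+\theta)/2}\big)\asymp n^{-\beta(\gamma,\theta)}$.

**Theorem 2.** *Let $d\ge1$ and $0<\alpha\le1$. If $d=3$, assume that $\alpha\le1/2$ or $\alpha\in A_3$. Put*
$$\alpha^*=\min(T_d\cap[\alpha,1]),\qquad\gamma=\max\{3,2(1+\alpha^*)\},\qquad\beta=\beta(\gamma,\alpha^*).$$
*For every $k$, every $K\ge K_0(d,\alpha)$, small $h$ and large $n$,*
$$\mathcal I(h)\ge ch^\gamma,\qquad\mathcal R(n)\ge cn^{-\beta}.$$
*Upper bounds of the same orders hold, unless $d=2$ and $\alpha\notin T_2$. In that case, for each $\varepsilon>0$, they hold with the exponents $\gamma-\varepsilon$ and $\beta-\varepsilon$, provided that $k\ge k_0(\alpha,\varepsilon)$.*

The upper bounds are derived from inequalities of the form
$$\lambda\{x\in Q:|F(x)|\le s\}\le Cs^\theta\quad\text{for all }s>0. \tag{9}$$

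**Lemma 3.** *In $\mathcal P(\alpha,k,K)$, inequality (9) holds with $\theta=\alpha$. If $d=1$, it holds with $\theta=\alpha^*$. If $d=2$, it holds for each $\theta\in(\alpha,\alpha^*)$, provided that $k$ is large enough in terms of $\alpha$ and $\theta$.*

*Proof.* By (2), $\mathbb P\{t/2<|D(X)|\le t\}\le2Kt^\alpha$. Summing over dyadic levels and using the bounds on $f$, we get
$$\lambda\{x\in Q:0<|F(x)|\le s\}\le Cs^\alpha. \tag{10}$$

Suppose that $\{x\in Q:F(x)=0\}$ has positive measure. Then $F$ has infinitely many zeros on each of a set of lines of positive measure, parallel to the first axis. On such a line, let $z\ge-1/2$ be the smallest accumulation point of the zeros. By Rolle's theorem, the restriction $\phi$ of $F$ vanishes to order $k$ at $z$, so $|\phi(u)|\le K|u-z|^k$. It has only countably many zeros to the left of $z$. Hence the left side of (10) is at least $c's^{1/k}$ for some $c'>0$ and small $s$. This contradicts $k\alpha>1$, so (9) holds with $\theta=\alpha$.

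For the other assertions it suffices to consider $Q_0$, because $|F|\ge K^{-2}$ on $Q\setminus Q_0$. For $d=2$ apply Proposition 1.

For $d=1$ put $m=\lfloor1/\alpha\rfloor$, so that $\alpha^*=1/m$ and $k\ge m+1$. Suppose that $x\in Q_0$ and $|F^{(j)}(x)|\le\eta^{m+1}$ for all $j\le m$, where $\eta\le1/2$. Then $|F|\le C\eta^{m+1}$ on $[x-\eta,x+\eta]$, and so $\eta\le C\eta^{(m+1)\alpha}$. This is false for a small constant $\eta$. Therefore $\max_{j\le m}|F^{(j)}|\ge c$ on $Q_0$. Split $Q_0$ into boundedly many intervals, on each of which one of these derivatives has modulus at least $c/2$, and apply (3). ∎

## 4 Approximation error

For $x\in Q_0$ and $h\le1/2$, Taylor's formula and the symmetry of the ball give
$$\left|\frac1{\lambda(S_{x,h})}\int_{S_{x,h}}F\,d\lambda-F(x)-\frac{h^2\Delta F(x)}{2(d+2)}\right|\le C_1h^4. \tag{11}$$
Put
$$E_h=\Big\{x\in Q_0:\ |F(x)|\le h^2\max_j|\partial_j^2F(x)|\ \text{ or }\ |F(x)|\le4C_1h^4\Big\},\qquad U_h=\int_{E_h}|F|\,d\lambda .$$
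For small $h$ we have
$$\frac1{F(x)}\int_{S_{x,h}\cap Q}F\,d\lambda\ge ch^d,\qquad x\in Q\setminus E_h. \tag{12}$$
Indeed, on $Q_0\setminus E_h$ the average in (11) differs from $F(x)$ by at most $3|F(x)|/4$. On $Q\setminus Q_0$ we use $|F(x)|\ge K^{-2}$ and the Lipschitz continuity of $F$. In particular,
$$\bar I_h\le U_h .$$

Part (a) of the next proposition is the bound of [6]. Parts (b) and (c) use the fact that a bias of order $h^2$ requires a large second derivative, which in turn restricts the sublevel sets.

**Proposition 2.** *In $\mathcal P(\alpha,k,K)$ the following hold for small $h$.*

*(a) If (9) holds with some $\theta\le1$, then $U_h\le Ch^{2(1+\theta)}$.*

*(b) $U_h\le Ch^3$.*

*(c) If $d=3$, $\alpha>1/2$ and $\alpha\notin A_3$, then $U_h\le Ch^{2(1+\alpha)+\varepsilon}$ for some $k$ and $\varepsilon>0$ depending only on $\alpha$.*

*Proof.* Part (a) holds because $|F|\le Ch^2$ on $E_h$. For the other parts note that
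$$U_h\le Ch^4+\sum_{j=1}^d\int_{Q_0}|F|\,\mathbb I_{\{|F|\le h^2|\partial_j^2F|\}}\,d\lambda. \tag{13}$$
By symmetry it suffices to treat $j=1$.

(b) Let $\phi$ be the restriction of $F$ to a line parallel to the first axis. For $\eta=K2^{-i}$, $i\ge0$, divide $[-1,1]$ into intervals of length $\eta/(4K)$. Keep those which meet $\{\eta/2<|\phi''|\le\eta\}$. On a kept interval $J$ we have $\eta/4\le|\phi''|\le5\eta/4$. By (3),
$$\int_J|\phi|\,\mathbb I_{\{|\phi|\le h^2\eta\}}\,d\lambda\le h^2\eta\cdot Ch\le Ch^3\lambda(J).$$
A point lies in boundedly many kept intervals, since the value of $|\phi''|$ there determines $\eta$ up to a factor $5$. Sum over all $\eta$ and $J$, and integrate over the lines.

(c) Put $\theta=\alpha-1/2$. Then $\theta<1/2$ and $\theta\notin T_2$. Choose $\theta'\in(\theta,1/2)$ with $[\theta,\theta']\cap T_2=\emptyset$. Take $N,M$ from Proposition 1, and let $k\ge N+1$. We claim that, for small $\eta>0$ and $0<s\le1$,
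$$\lambda\{x\in Q_0:|\partial_1^2F(x)|\ge\eta,\ |F(x)|\le s\}\le C\eta^{-M'}s^{1/2+\theta'},\qquad M'=10M+13. \tag{14}$$

Write $x=(z,y)\in\mathbb R\times\mathbb R^2$. Cover $\{x\in Q_0:|\partial_1^2F|\ge\eta\}$ by at most $C\eta^{-12}$ cubes of side $\eta^4$ with centers in this set. Let $\Gamma$ be one of them, with center $(z_0,y_0)$. Replacing $F$ by $-F$ if necessary, assume that $\partial_1^2F(z_0,y_0)\ge\eta$. Put
$$J=[z_0-\eta^2,z_0+\eta^2],\qquad\Omega=y_0+\eta^4[-1,1]^2,\qquad\Omega_0=y_0+\eta^4[-\tfrac12,\tfrac12]^2 .$$
Then $\Gamma\subset J\times\Omega_0$, and $\eta/2\le\partial_1^2F\le K$ on $J\times\Omega$.

If $|\partial_1F|\ge\eta^4$ throughout $\Gamma$, then $\lambda\{x\in\Gamma:|F|\le s\}\le2s$. Otherwise $|\partial_1F(z_0,y)|\le C\eta^4$ for all $y\in\Omega$. In this case $\partial_1F(\cdot,y)$ has a unique zero $\xi(y)$ in $J$, and
$$|\xi(y)-z_0|\le C\eta^3\le\eta^2/2.$$
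Put $G(y)=F(\xi(y),y)$. On $J\times\Omega$,
$$\frac\eta4(z-\xi(y))^2\le F(z,y)-G(y)\le\frac K2(z-\xi(y))^2. \tag{15}$$

By implicit differentiation, a derivative of $\xi$ of order $l$, $1\le l\le N$, is a polynomial in derivatives of $F$ of order at most $l+1$, divided by $(\partial_1^2F)^{2l-1}$. It is therefore $O(\eta^{1-2l})$. Hence the rescaled function $\tilde G(u)=G(y_0+\eta^4u)$, $u\in[-1,1]^2$, satisfies $\|\tilde G\|_N\le C$.

If $|G(y)|\le s\le1$ and $|z-\xi(y)|\le\eta^2\sqrt s/2$, then $z\in J$ and $|F(z,y)|\le Cs$ by (15). Lemma 3 gives
$$\eta^2\sqrt s\cdot\eta^8\,\lambda\{|\tilde G|\le s\}\le Cs^\alpha .$$
So $\tilde G$ satisfies the hypothesis of Proposition 1 with $\Lambda=C\eta^{-10}$. Consequently
$$\lambda\{y\in\Omega_0:|G(y)|\le s\}\le C\eta^{-10M}s^{\theta'}\quad\text{for all }s>0.$$

For fixed $y$, substitute $w=\operatorname{sign}(z-\xi(y))\sqrt{F(z,y)-G(y)}$. Then $F=w^2+G(y)$. From (15) and $|\partial_1F|\ge\eta|z-\xi(y)|/2$ we get $dw/dz\ge c\eta$ for $z\ne\xi(y)$. Lemma 1 now yields
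$$\lambda\{x\in\Gamma:|F(x)|\le s\}\le C\eta^{-10M-1}s^{1/2+\theta'}.$$
Summation over the cubes proves (14).

Split the integral in (13) according to whether $|\partial_1^2F|<\eta$ or not. By Lemma 3 and (14), it is at most
$$C(\eta h^2)^{1+\alpha}+C\eta^{-M'}h^{3+2\theta'}.$$
Take $\eta=h^\varepsilon$ with $\varepsilon=(\theta'-\theta)/M'$. Since $2(1+\alpha)=3+2\theta$, both terms are $O(h^{2(1+\alpha)+\varepsilon})$. So is the term $Ch^4$ in (13). ∎

We turn to lower bounds. Consider polynomials $P_t$, $0<t\le t_0$, of bounded degree and with bounded coefficients, together with sets $W_t\subset Q_0$. We call them an *extremal family with exponent $\theta$* if the following hold, with constants independent of $t$.

(E1) $P_t\ge c$ on $Q\setminus Q_0$.

(E2) $\lambda\{x\in Q:|P_t(x)|\le s\}\le Cs^\theta$ for all $s>0$.

(E3) $\lambda(W_t)\ge ct^\theta$, and $-Ct\le P_t\le-ct$ on $W_t$.

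(E4) If $\theta<1/2$, then $|P_t|\le Ct$ on the $t^\theta$-neighborhood of $W_t$. If $\theta\ge1/2$, then $\Delta P_t\ge c$ on $W_t$.

In the examples, $t_0$ is taken small enough.

*Example 1 (any $d$, $\theta=1$ or $\theta=1/2$).* Put $\psi(x)=\|x\|^2-1/16$. The image of $\lambda$ under $\psi$ has a positive continuous density near $0$.

For $\theta=1$ take $P_t=\psi$ and $W_t=\{-t\le\psi\le-t/2\}$. For $\theta=1/2$ take $P_t=\psi^2-t$ and $W_t=\{|\psi|\le\sqrt t/2\}$. In the second case (E2) follows from (3) applied to $v\mapsto v^2-t$, and $\Delta P_t=8\|x\|^2+4d\psi\ge1/4$ on $W_t$. The other conditions are immediate.

*Example 2 ($d\le2$, $\theta\in T_d$, $\theta<1/2$).* For $d=1$ and $\theta=1/m$ take
$$P_t(x)=2^{m+1}x^{2m}-x^m,\qquad W_t=[t^\theta/2,t^\theta].$$
The zero at the origin has order $m$ and the other zeros are simple, so (E1)–(E4) hold.

For $d=2$ let $\theta=1/\rho$ with $\rho$ as in (4). Put
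$$B(x)=x_1^ax_2^b(x_1^p+x_2^q),\qquad(w_1,w_2)=\frac{(q,p)}{pq+aq+bp},\qquad\delta_ux=(u^{w_1}x_1,u^{w_2}x_2).$$
Then $B\circ\delta_u=uB$ and $w_1+w_2=\theta$. Choose an integer $l$ with $2l\min\{w_1,w_2\}>1$, and put
$$P_t=P=\Lambda\|x\|^{2l}-B .$$
By Sard's theorem we can take $\Lambda$ to be a regular value of $B/\|x\|^{2l}$ on $\mathbb R^2\setminus\{0\}$, and so large that (E1) holds. As $u\to0$, the polynomials $u^{-1}P\circ\delta_u$ converge to $-B$. This gives (E3) for $W_t=\delta_t([1/2,1]^2)$. It also gives (E4), because the $t^\theta$-neighborhood of $W_t$ lies in $\delta_t([-2,2]^2)$.

For (E2), put $m=\max\{a,b,1\}<1/\theta$, and let $\Sigma$ be the closure of $Q\setminus\delta_{1/2}Q$. At each point of $\Sigma$, some $\partial_i^jB$ with $0\le j\le m$ is nonzero. Indeed, use $\partial_1^aB$ if $x_1=0$, use $\partial_2^bB$ if $x_2=0$, and use $B$ or $\partial_1B$ otherwise. By compactness and (3), there is a $u_0\in(0,1]$ such that
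$$\lambda\{x\in\Sigma:|u^{-1}P(\delta_ux)|\le s\}\le C\min\{1,s^{1/m}\}\quad\text{for }u\le u_0 .$$
Summing over $u=2^{-i}u_0$, $i\ge0$, we obtain
$$\lambda\{x\in\delta_{u_0}Q:|P(x)|\le s\}\le C\sum_uu^\theta\min\{1,(s/u)^{1/m}\}\le Cs^\theta .$$
The gradient of $P$ does not vanish at its zeros other than the origin. So the rest of $Q$ contributes at most $C\min\{1,s\}$.

*Example 3 ($d\ge3$, any $0<\theta<1/2$).* Varchenko [17] discovered that the analogue of Fact B fails in three variables. We use a simple form of this instability. The sublevel sets of $\|x\|^2$ have exponent $d/2>1$, while those of $\|x\|^2-r^2$ have exponent $1$. By tying $r$ to $t$ we obtain the exponents in between.

Put
$$m=\lfloor1/\theta\rfloor+1,\qquad\nu=m\theta\in(1,3/2),\qquad u=t^{1/m},\qquad r=u^{(\nu-1)/(d-2)}.$$
Then $r\to0$ as $t\to0$, $u\le r^2$ and $ur^{d-2}=t^\theta$. Take
$$\psi(x)=\|x\|^2-r^2,\qquad P_t=\psi^m-t,\qquad W_t=\{0\le\psi\le u/2\}.$$
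Condition (E1) is clear. The image of $\lambda$ under $\psi$ has a density proportional to $(r^2+v)_+^{d/2-1}$ at $v$, which gives (E3). Since $t^\theta\le u$, we have $|\psi|\le Cu$ on the $t^\theta$-neighborhood of $W_t$, which gives (E4).

To check (E2), first let $s\le t/2$. Then $|P_t|\le s$ implies $\big||\psi|-u\big|\le Cus/t$. The volume is at most
$$Cr^{d-2}us/t=Ct^{\theta-1}s\le Cs^\theta .$$
If $s>t/2$, then $|P_t|\le s$ implies $|\psi|\le v:=(3s)^{1/m}$. Here $v\ge u$, and we may assume that $v\le1$. Since $r^{d-2}=u^{\nu-1}\le v^{\nu-1}$ and $d/2>\nu$, the volume is at most
$$Cv\,(r^{d-2}+v^{d/2-1})\le Cv^\nu\le Cs^\theta .$$

*Example 4 (adding a square).* Let $(P_t,W_t)$ be extremal with exponent $\theta<1/2$ in dimension $d-1$. After multiplication by a constant, we may assume that $|P_t|\le1/8$ on the cube. Put
$$\hat P_t(z,y)=z^2+P_t(y),\qquad\hat W_t=\{z:z^2\le ct/2\}\times W_t,$$
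with $c$ from (E3). This family is extremal with exponent $1/2+\theta$ in dimension $d$. Conditions (E1) and (E3) are clear, and (E2) is Lemma 1.

For (E4), rescale a ball of radius $t^\theta$ around a point of $W_t$ to the unit ball. All norms on polynomials of bounded degree are equivalent, so $|\Delta P_t|\le Ct^{1-2\theta}$ on $W_t$. Hence $\Delta\hat P_t\ge1$ on $\hat W_t$ for small $t$.

Together, the examples provide an extremal family in dimension $d$ for every
$$\theta\in A_d\cup\big(T_d\cap(0,1/2)\big). \tag{16}$$

Given such a family, let $X$ be uniform on $Q$ and let $D=\kappa P_t$, with a constant $\kappa>0$ such that $|D|\le1/2$. These distributions belong to $\mathcal P(\alpha,k,K_0)$ for all $\alpha\le\theta$ and all $k$, where $K_0$ depends only on the family.

If $\theta\ge1/2$, then (11), (E3) and (E4) give an $h_0\in(0,1/2]$, depending only on the family, such that
$$\bar D_h(x)\ge c_2h^2-C_2t,\qquad x\in W_t,\quad h\le h_0. \tag{17}$$
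We take $h_0$ so small that $t=c_2h^2/(2C_2)$ is at most $t_0$ for $h\le h_0$. For this $t$ we have $\bar D_h>0>D$ on $W_t$. By (E3),
$$\bar I_h\ge ct^{1+\theta}\ge ch^{2(1+\theta)}. \tag{18}$$

For $d\le3$ and $\theta>1/2$ the polynomials do not depend on $t$, so a single distribution satisfies (18) for all small $h$. For instance, $B=x_1^3+x_2^7$ leads to a distribution in $\mathbb R^3$ with $\alpha=41/42$ and $\bar I_h\asymp h^{83/21}$.

## 5 Estimation error

The upper bound is the usual application of Bernstein's inequality (cf. Kohler and Krzyżak [10]).

**Lemma 4.** *If a distribution in $\mathcal P(\alpha,k,K)$ satisfies (9), then for small $h$,*
$$\mathbb E\{L(g_{n,h})\}-L^*\le U_h+C(nh^d)^{-(1+\theta)/2}.$$

*Proof.* Fix $x\in Q\setminus E_h$, and put $Z_i=(2Y_i-1)\mathbb I_{\{X_i\in S_{x,h}\}}$. Then $|Z_i|\le1$ and $|\mathbb EZ_i|\le\mathbb EZ_i^2\le Ch^d$. By (12), $\mathbb EZ_i$ has the sign of $F(x)$ and modulus at least $ch^d|F(x)|$. Bernstein's inequality gives
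$$\mathbb P\{g_{n,h}(x)\ne g^*(x)\}\le\exp(-cnh^dF(x)^2).$$
Put $s=(nh^d)^{-1/2}$, and split $Q\setminus E_h$ at the levels $|F|=2^is$, $i\ge0$. By (1) and (9), this set contributes at most
$$Cs^{1+\theta}\Big(1+\sum_{i\ge0}2^{(i+1)(1+\theta)}e^{-c4^i}\Big)\le Cs^{1+\theta}.$$
The set $E_h$ contributes at most $U_h$. ∎

For the lower bound we use the normal approximation, as in [6].

**Proposition 3.** *Let $\theta\ge\alpha$ satisfy (16), and put $\gamma=\max\{3,2(1+\theta)\}$. For every $k$, every $K\geq K_0(d,\theta)$, small $h$ and large $n$,*
$$\mathcal I(h)\ge ch^\gamma,\qquad\mathcal R(n)\ge cn^{-\beta(\gamma,\theta)}.$$

*Proof.* The first bound is (18) for the family with exponent $\max\{\theta,1/2\}$. Let $h_0$ be the constant of this family.

Suppose that $|D|\le1/2$, and put $p=\mu(S_{x,h})$. The variables $Z_i$ above have mean $p\bar D_h(x)$ and variance at least $3p/4$. Their third absolute central moment is at most twice the variance. The standard normal distribution function $\Phi$ satisfies $\Phi(-2/\sqrt3)>1/10$. By the Berry–Esseen theorem there is therefore a constant $N_0$ such that
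$$np\ge N_0\ \text{ and }\ \bar D_h(x)\ge-(np)^{-1/2}\quad\Longrightarrow\quad\mathbb P\{g_{n,h}(x)=1\}\ge1/10. \tag{19}$$
Let $N_1$ be a large constant. We distinguish three ranges of $h$.

*First let $h\le h_0$ and $nh^d\ge N_1$.* By (1) and (19), the distribution used for the first bound has expected excess error probability at least $ch^\gamma$.

Next use the family with exponent $\theta$ and $t=c_3(nh^d)^{-1/2}$. We have $\bar D_h\ge-Ct$ on $W_t$ in two cases: by (17) if $\theta\ge1/2$, and by (E4) if $\theta<1/2$ and $h\le t^\theta$. For a small enough constant $c_3$, (19) then applies on $W_t$, and (E3) gives the lower bound $ct^{1+\theta}$. In the remaining case, $\theta<1/2$ and $h>t^\theta$, we have
$$h^\gamma=h^3>t^{3\theta}\ge t^{1+\theta}.$$
So in all cases the supremum over the class is at least
$$c\big(h^\gamma+(nh^d)^{-(1+\theta)/2}\big)\ge cn^{-\beta(\gamma,\theta)}.$$

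*Next let $nh^d<N_1$.* Take any of the distributions above. For large $n$ the window is empty with probability at least $c$, and then the rule decides $0$. By (E1), the expected excess error probability is bounded below by a constant.

*Finally let $h>h_0$.* For $x\in Q$, the set $S_{x,h}\cap Q$ has volume at least $ch_0^d$. So the average of $\|z\|^2$ over this set exceeds $r^2$, for some $r\in(0,1/4]$ depending only on $d$ and $h_0$. Take uniform $X$ and $D(x)=\kappa(\|x\|^2-r^2)$, with $\kappa$ such that $|D|\le1/2$. This distribution has margin exponent $1$, and it belongs to the class if $K_0$ is large enough. We have $\bar D_h>0$ on $Q$, while $D<0$ on the open ball of radius $r$ around the origin. For large $n$, (19) again gives a constant lower bound. ∎

*Proof of Theorem 2.* By (8) and the assumption for $d=3$, the exponent $\alpha^*$ satisfies (16). So Proposition 3 gives the lower bounds.

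By Lemma 3, inequality (9) holds with $\theta=\alpha^*$, unless $d=2$ and $\alpha\notin T_2$. In that case it holds with $\theta$ arbitrarily close to $\alpha^*$, if $k$ is large enough. Proposition 2(a) and (b) give
$$\bar I_h\le U_h\le Ch^{\max\{3,2(1+\theta)\}}.$$
Insert this in Lemma 4 and optimize $h$. ∎

*Proof of Theorem 1.* If $\alpha\in A_d$, then $\alpha\in T_d$ and $\alpha\geq1/2$. So (i) is a special case of Theorem 2.

Let $\alpha\notin A_d$. For suitable $k$ we have $U_h\le Ch^\gamma$ with some $\gamma>2(1+\alpha)$, because one of the following cases occurs.

– If $\alpha<1/2$, apply Proposition 2(b).

– If $\alpha>1/2$ and $d\le2$, then $\alpha<\alpha^*$ by (8). Apply Lemma 3 and Proposition 2(a).

– If $\alpha>1/2$ and $d=3$, apply Proposition 2(c).

Thus $\mathcal I(h)=O(h^\gamma)$, and Lemma 4 with $\theta=\alpha$ gives $\mathcal R(n)=O(n^{-\beta(\gamma,\alpha)})$. The function $\beta(\cdot,\alpha)$ is strictly increasing, and its value at $2(1+\alpha)$ is $2(1+\alpha)/(d+4)$. This proves (ii). ∎

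## 6 Conclusion

For the classes of Section 3, the exponent $2(1+\alpha)$ of Döring, Györfi and Walk remains optimal under arbitrarily high smoothness if and only if $\alpha\in A_d$. A bias of order $h^2$ requires curvature in one direction, and this direction contributes $1/2$ to the margin exponent. The remainder $\alpha-1/2$ has to come from a smooth function of the other $d-1$ variables. One or two variables supply only countably many exponents, whereas three supply every exponent in $(0,1/2)$.

The results concern worst cases and deterministic bandwidths. For $d=2$ and $\alpha\notin T_2$, the bounds of Theorem 2 match up to an arbitrarily small power.

One case is not settled completely. For $d=3$ and $\alpha\in(1/2,1)\setminus A_3$, the best exponent of the approximation error is strictly larger than $2(1+\alpha)$. By Proposition 3 it is at most $2(1+\bar\alpha)$, where $\bar\alpha$ is the next element of $A_3$ above $\alpha$. Its exact value remains open.
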